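\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning-Rate-Free Optimization with the Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distance $D$ to a solution is known, the best error that $n$ subgradient evaluations can guarantee on a convex $G$-Lipschitz function is $DG/\sqrt{n+1}$. We give a method that matches this rate with leading constant $1$, without knowing $D$, $G$ or $n$. It uses one subgradient per step and no function values. For any initial scale $d_0>0$, its error is at most $DG/\sqrt{m_n}+d_0G/m_n$, where $m_n=n-\OO(\log(1+\sqrt n D/d_0))$. The logarithm that multiplies the finite-time error of D-Adaptation thus becomes an additive number of steps. A second method makes the dependence on the range of $D$ doubly logarithmic. We also prove a lower bound. If $D$ is known up to a factor $\rho$, and $\log m\le\log\log\rho\le m^{1/3}$, then the number of oracle calls needed for error $DG/\sqrt m$ is $m+\Theta(\sqrt{m\log\log\rho})$.
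\end{abstract}

\section{Introduction}

Our subject is the problem
\[
\min_{x\in\R^p} f(x),
\]
for a convex, $G$-Lipschitz function $f$ that attains its minimum $f_*$ and is accessed through exact subgradients. Let $x_*$ be the minimizer closest to the starting point $x_0$, and let $D=\|x_0-x_*\|$. With a learning rate proportional to $D/(G\sqrt n)$, the subgradient method reaches error $DG/\sqrt{n+1}$ after $n$ oracle calls. In high dimension this is exactly the minimax error \citep{klm}.

Since $D$ is rarely available, it is natural to ask how much is lost by not knowing it. The D-Adaptation method of \citet{dadapt} starts from a guess $d_0\le D$. Its main theorem gives error $\OO(DG/\sqrt n)$ as $n\to\infty$, with no bound on when this rate takes hold. For finite $n$, the guarantee is larger by a factor $\log(D/d_0)$. Prodigy \citep{prodigy} reduces the factor to $\sqrt{\log(D/d_0)}$, and bisection \citep{ch22} achieves $\sqrt{\log\log(nD/d_0)}$. Using function values as well as subgradients, \citet{jtz} recently obtained the optimal order with a bundle-level method. Each of these guarantees loses at least a constant factor against the minimax error.

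We show that no factor has to be lost, and we study the additive cost that remains.
\begin{itemize}
\item Algorithm~\ref{alg:centroid} has the same inputs and oracle as D-Adaptation. It satisfies an explicit bound at every sufficiently large $n$, and this bound is $(1+o(1))DG/\sqrt n$ (Theorem~\ref{thm:main}).
\item Given a range $d_0\le D\le\rho d_0$, Algorithm~\ref{alg:trim} keeps the constant $1$ with an additive cost that depends on $\rho$ only through $\log\log\rho$ (Theorem~\ref{thm:trim}).
\item For $\log\log\rho\le m^{1/3}$, error $DG/\sqrt m$ requires about $m+\min\{\log\rho,\sqrt{m\log\log\rho}\}$ calls, even if function values are allowed. We determine the second term up to a factor $\OO(\log m)$, and up to a constant factor when $\log\rho\ge m$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}).
\end{itemize}
Throughout, we translate coordinates so that $x_0=0$. Logarithms are natural, and $z_+=\max(z,0)$.

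\begin{algorithm}[t]
\caption{Centroid Method}\label{alg:centroid}
\begin{algorithmic}
\STATE {\bfseries Input:} $d_0>0$
\STATE $\beta=10^{-4}$, \quad $S_0=[0,\infty)\times\R^p$
\FOR{$k=0$ {\bfseries to} $n-1$}
\STATE $w_k(t)=\arg\min_w\{\|w\|:(t,w)\in S_k\}$
\STATE $F_k(t)=\|w_k(t)\|^2+d_0t$, or $+\infty$ if there is no such $w$
\STATE $x_k=\dfrac{\int w_k(t)\,e^{-\beta F_k(t)}\,dt}{\int t\,e^{-\beta F_k(t)}\,dt}$
\STATE $g_k\in\partial f(x_k)$. If $g_k=0$, return $x_k$. Otherwise $e_k=g_k/\|g_k\|$.
\STATE $S_{k+1}=\{(t,w)\in S_k:\ip{e_k}{tx_k-w}\ge1\}$. If $S_{k+1}$ is empty, leave the loop.
\ENDFOR
\STATE $\Gamma=$ minimum of $\|w\|^2+d_0t$ over the last set, or $+\infty$ if that set is empty
\STATE Find a probability vector $\lambda$ with $\|s(\lambda)\|\le\Gamma^{-1/2}$ and $b(\lambda)\le d_0/\Gamma$, in the notation \eqref{eq:sums}
\STATE Return $\hat x_n=\hat x(\lambda)$
\end{algorithmic}
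\end{algorithm}

\section{Algorithm}

A query at $x_k$ gives a unit vector $e_k=g_k/\|g_k\|$ and an affine function
\[
\ell_k(u)=\ip{e_k}{x_k-u},\qquad\text{with}\qquad 0\le f(x_k)-f_*\le\|g_k\|\,\ell_k(x_*).
\]
For nonnegative weights $\lambda=(\lambda_k)$, write
\begin{equation}\label{eq:sums}
s(\lambda)=\sum_k\lambda_ke_k,\qquad b(\lambda)=\sum_k\lambda_k\ip{e_k}{x_k},\qquad
\hat x(\lambda)=\frac{\sum_k\lambda_kx_k/\|g_k\|}{\sum_k\lambda_k/\|g_k\|}.
\end{equation}
If the weights sum to one, Jensen's inequality gives
\begin{equation}\label{eq:cert}
f(\hat x(\lambda))-f_*\le G\sum_k\lambda_k\ell_k(x_*)\le G\bigl(b(\lambda)+D\|s(\lambda)\|\bigr).
\end{equation}

D-Adaptation turns the inequalities $\ell_k(x_*)\ge0$ into a lower bound on $D$. We keep a family of conditional lower bounds, one for each $t>0$. Suppose that accuracy $1/t$ has not been reached before step $k$, in the sense that $\ell_i(x_*)\ge1/t$ for all $i<k$. Then $(t,tx_*)$ belongs to the polyhedron
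\[
S_k=\{(t,w):t\ge0,\ \ip{e_i}{tx_i-w}\ge1\text{ for all }i<k\}.
\]
Hence $tD\ge\|w_k(t)\|$, where $w_k(t)$ is the shortest vector in the slice of $S_k$ at $t$.

For a single $t$, querying $w_k(t)/t$ raises $\|w_k(t)\|^2$ by at least one. After $n$ such steps, either accuracy $1/t$ has been reached or $t\ge\sqrt n/D$. This is the analysis of a method with step length $1/t$, and it gives the minimax rate when $t$ is close to the unknown value $\sqrt n/D$. Algorithm~\ref{alg:centroid} works on all values of $t$ together. We prove that each of its queries raises the soft minimum
\begin{equation}\label{eq:softmin}
-\frac1\beta\log\int_0^\infty e^{-\beta F_k(t)}\,dt,\qquad F_k(t)=\|w_k(t)\|^2+d_0t,
\end{equation}
by at least one. The cost of adaptation is paid once, at the end, when the soft minimum is compared with the true minimum.

\begin{theorem}\label{thm:main}
Let $f$ be convex and $G$-Lipschitz, let $d_0>0$, and define
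\[
m_n=n-10^4\log\left(1+\frac{150\sqrt n\,D}{d_0}\right).
\]
For every $n$ with $m_n>0$, the output of Algorithm~\ref{alg:centroid} after at most $n$ subgradient evaluations satisfies
\[
f(\hat x_n)-f_*\le G\varepsilon_n,\qquad\text{where}\qquad \varepsilon_n=\frac{D}{\sqrt{m_n}}+\frac{d_0}{m_n}.
\]
Without the Lipschitz assumption, the queries still satisfy $\min_kf(x_k)\le\max_{\|x-x_*\|\le\varepsilon_n}f(x)$.
\end{theorem}

The queries do not depend on $n$, so one run gives the guarantee at all horizons. If $d_0\le D$, the error is at most $1.5\,DG/\sqrt n$ once $m_n\ge n/2$, which happens after $\OO(1+\log(D/d_0))$ steps. From then on, the bound is
\[
\frac{DG}{\sqrt n}\left(1+\OO\left(\frac{\log(nD/d_0)}{n}+\frac{d_0}{D\sqrt n}\right)\right).
\]

\subsection{Why the Centroid?}

Let $Z(t)=\ip{e_k}{tx_k-w_k(t)}$. The new constraint raises $F_k(t)$ by at least $(1-Z(t))_+^2$. The query $x_k$ is chosen so that $Z$ has mean zero under the density proportional to $e^{-\beta F_k}$, whichever subgradient is returned. The mean increase is therefore at least one.

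This alone does not control \eqref{eq:softmin}, because the increase could be concentrated on a set of very small mass. Convexity of $S_k$ prevents that. It makes the density log-concave and it limits how quickly $w_k(t)$ can move. As a result, $Z$ can become extremely negative only by being moderately negative on a set of larger mass, and the extra gain on that set covers the loss. Lemma~\ref{lem:key} makes this precise.

\section{Trimmed Dual Averaging}

Now suppose that $d_0\le D\le\rho d_0$ for a known $\rho$, and that the goal is error $DG/\sqrt m$. Algorithm~\ref{alg:trim} replaces the integral by a geometric grid $t_1<\dots<t_J$, and replaces the projections by dual averaging steps.

Each grid point $j$ holds a \emph{record}, which is a vector $\lambda^j$ of nonnegative weights on the past queries. The record defines an affine function of $t$ and a score,
\begin{equation}\label{eq:line}
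V_j(t)=2\|\lambda^j\|_1-2t\,b(\lambda^j)-\|s(\lambda^j)\|^2,\qquad v_j=V_j(t_j).
\end{equation}
The score plays the role of $\|w_k(t_j)\|^2$, and $-s(\lambda^j)$ plays the role of $w_k(t_j)$.

Log-concavity is lost on a geometric grid. To compensate, we remove a small mass from both ends of the distribution before averaging. If a remaining grid point then has a very large gain, its affine function is large on one whole side of the grid, and the points on that side can copy its record.

\begin{algorithm}[t]
\caption{Trimmed Dual Averaging}\label{alg:trim}
\begin{algorithmic}
\STATE {\bfseries Input:} $d_0>0$, $\rho\ge1$, $m\ge2$, $\delta\in(0,1]$, $\beta\in(0,1/4]$
\STATE $\theta=(1+\delta)^2m$, \quad $J=1+\lceil\log\rho/\log(1+\delta)\rceil$, \quad $k=0$
\STATE For $j=1,\dots,J$: \ $t_j=(1+\delta)^{j-1}\sqrt m/(\rho d_0)$, and $\lambda^j$ is empty
\WHILE{$\min_jv_j<\theta$}
\STATE $\pi_j\propto e^{-\beta v_j}\mathbf 1[v_j<\theta]$, normalized to sum to one
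\STATE Form $\tilde\pi$ by removing mass exactly $\beta$ from the lowest indices of $\pi$, and $\beta$ from the highest
\STATE $x_k=-\sum_j\tilde\pi_js(\lambda^j)\big/\sum_j\tilde\pi_jt_j$
\STATE $g_k\in\partial f(x_k)$. If $g_k=0$, return $x_k$. Otherwise $e_k=g_k/\|g_k\|$.
\STATE For each $j$, append to $\lambda^j$ the weight $\bigl(1-\ip{e_k}{t_jx_k+s(\lambda^j)}\bigr)_+$
\STATE For all $j$ simultaneously, replace $\lambda^j$ by a record $\lambda^i$ that maximizes $V_i(t_j)$
\STATE $k\leftarrow k+1$
\ENDWHILE
\STATE Find $\lambda\in\operatorname{conv}\{\lambda^j/\|\lambda^j\|_1\}_j$ with $b(\lambda)+r\|s(\lambda)\|\le r/\sqrt m$ for $r=d_0$ and $r=\rho d_0$
\STATE Return $\hat x(\lambda)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trim}
Let $f$ be convex and $G$-Lipschitz with $d_0\le D\le\rho d_0$, and let $K=\log(m+\log\rho)$. Run Algorithm~\ref{alg:trim} with $\delta=1/\sqrt m$ and
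\[
\frac1\beta=\begin{cases}\max\{\sqrt{m/K},\,1000K\}&\text{if }K<\sqrt m,\\ 4(\sqrt m+1)&\text{otherwise.}\end{cases}
\]
It returns a point with error at most $DG/\sqrt m$, and the number of subgradient evaluations is at most
\[
m+\OO\left(\sqrt{mK}+K\min\{K,\sqrt m\}\right).
\]
\end{theorem}

The range can be very wide: the count is $(1+o(1))m$ whenever $\log\log\rho=o(\sqrt m)$.

A record is used only through the sums in \eqref{eq:sums} and \eqref{eq:line}, so it takes two vectors and three scalars of storage. A step takes $\OO(Jp+J^2)$ operations. For a cheaper method, take $\delta=1$ and $\beta=1/(8\sqrt m)$. There are then only $J=1+\lceil\log_2\rho\rceil$ records, and Lemmas~\ref{lem:stop} and~\ref{lem:grid} give the same accuracy in $4m+\OO(\sqrt m\log(2J))$ steps.

\section{Lower Bound}

Let $N(m,\rho)$ be the least number of oracle calls with which a deterministic method can guarantee error at most $DG/\sqrt m$, in every dimension, for all convex $G$-Lipschitz functions with $d_0\le D\le\rho d_0$. The method knows $m$, $\rho$, $d_0$ and $G$. It may query any point, and each call returns the function value together with an arbitrary subgradient. For integer $m\ge2$, the minimax theorem for known distance \citep{klm} reads
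\[
N(m,1)=m-1.
\]

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $q\ge1$ be integers, and let $n=m+q-2$. If
\[
\log\rho\ge300\,q\,16^{q^2/n}\log n,
\]
then $N(m,\rho)\ge m+q-2$.
\end{theorem}

The usual resisting oracle \citep{ny} reveals a new orthogonal direction at each call. Ours occasionally reveals nothing new, which it can do if the query is much closer to the origin than the eventual solution. A query much farther away than the solution is also of no use. The method can limit the first kind of waste only by risking the second.

\begin{corollary}\label{cor:price}
There are absolute constants $c,C>0$ with the following property. Let $m\ge3$ be an integer, and suppose that $L=\log\log\rho$ satisfies $1\le L\le m^{1/3}$. With $A=\min\{\log\rho,\sqrt{mL}\}$,
\[
\frac{cA}{\log m}-3\le N(m,\rho)-m\le C(A+\log m).
\]
If also $\log\rho\ge m$, then
\[
c\sqrt{mL}-3\le N(m,\rho)-m\le C\sqrt{mL}.
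\]
\end{corollary}

\section{Discussion}

The cost of an unknown distance changes form near $\log\rho=\sqrt m$. Below that point it is roughly linear in $\log\rho$, and Algorithm~\ref{alg:centroid} is nearly optimal. Above it, the cost grows very slowly with $\rho$, and Algorithm~\ref{alg:trim} is the better method. In both regimes of Corollary~\ref{cor:price} it is $o(m)$.

Exact subgradients are essential here. With stochastic subgradients, \citet{ch24} show that the error must grow by a factor that is unbounded in $\rho$.

\subsection{Limitations}

Our results concern oracle calls, and we report no experiments. Algorithm~\ref{alg:centroid} stores all past subgradients. We assume that it solves its one-parameter quadratic program and evaluates its one-dimensional integrals exactly. Its steps are much more expensive than those of D-Adaptation, and the constant $10^4$ has not been optimized. Algorithm~\ref{alg:trim} has closed-form steps, but it takes $m$ and $\rho$ as inputs.

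Two gaps remain between our bounds. One is the factor $\log m$ when $\log\rho<m$. The other is the range $L>m^{1/3}$, where Appendix~\ref{app:price} gives an additive cost of at least order $\sqrt{mL}+L$, while Theorem~\ref{thm:trim} gives at most order $L\min\{L,\sqrt m\}$. The lower bound is proved for deterministic methods only.

\section{Related Work}

We group earlier methods by how they deal with the unknown distance. To our knowledge, none of them attains the minimax constant using only a first-order oracle.

\subsection{Extra information and exact line searches}
The Polyak step size \citep{polyak} needs $f_*$ in place of $D$. The step size $\varepsilon/\|g_k\|^2$ reaches a prescribed error $\varepsilon$ in about $(DG/\varepsilon)^2$ steps, but matching $\varepsilon$ to a given budget again requires $D$. \citet{ssep} attain the minimax error with no problem constants by performing an exact line search at each step. The cost of the search is not included in that count.

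\subsection{Distance estimates}
D-Adaptation \citep{dadapt} and Prodigy \citep{prodigy} set the learning rate from a lower bound on $D$. DoG \citep{dog}, DoWG \citep{dowg} and DADA \citep{dada} use the distance travelled. Their finite-time errors are all multiplied by a power of $\log(D/d_0)$. The Prodigy paper also gives lower bounds with factors $\sqrt{\log(D/d_0)}$, for a restricted class of methods, and $\sqrt{\log\log(D/d_0)}$ in general. In those instances $D/d_0$ may be exponential or doubly exponential in $n$, so they are consistent with an additive cost.

\subsection{Bisection}
\citet{ch22} bisect over the learning rate and restart for each trial. With exact subgradients and a budget of $n$ calls, they guarantee
\[
18\sqrt{\log\log_+(nD/d_0)}\;\frac{(D+d_0)G}{\sqrt n},
\]
where $\log_+$ is a truncated logarithm. This is the best earlier finite-time bound we know that uses no function values. It multiplies the number of calls by a double logarithm.

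\subsection{Bundle-level methods}
Projection onto accumulated cuts comes from level methods \citep{lnn,nerml}, which \citet{cloz} extend to unbounded domains. The closest recent work is \citet{jtz}. Their anytime method uses function values and an initial scale parameter, and they report complexity $\OO(G^2D^2/\varepsilon^2)$ for general convex objectives. It also adapts to smoothness and growth conditions, with acceleration, which ours does not.

Their \emph{descent-slowness}, a distance divided by a level gap, is a close relative of our $\|w_k(t)\|$. Their analysis raises its square, for one trial gap at a time, by a constant fraction of the optimal amount per call. We do not claim the optimal order as new. Our contributions are the exact leading constant, the absence of function values, and the upper and lower bounds on the additive term.

\subsection{Online learning and aggregation}
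Parameter-free online methods \citep{mo} give bounds with the same ingredients as Theorem~\ref{thm:main}, but the square root of the logarithm multiplies the leading term. Our weighted average over step sizes is modelled on the tilted exponential weights of MetaGrad \citep{metagrad} and on the center-of-gravity method. The output weights are accuracy certificates in the sense of \citet{nor}. The game in our lower bound resembles search with one-sided errors \citep{rivest}.

\subsection{Asymptotic rates}
\citet{hj} obtain error $o(n^{-1/2})$ on each fixed finite-dimensional problem. Such a rate cannot be uniform over the class. Our bounds depend on the problem only through $D$ and $G$.

\section{Conclusion}

With exact subgradients, the minimax rate for convex Lipschitz minimization, including its constant, does not require knowledge of the distance to a solution. The cost of not knowing it is an additive number of oracle calls, which we have bounded from both sides. It remains open whether the same guarantee is possible with the memory and arithmetic cost of a plain subgradient step.

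\appendix

\section{Core Theory}

The first two lemmas are used for both algorithms.

\begin{lemma}\label{lem:minimax}
Let $U\subseteq\R^p$ be convex, let $\psi:\R^p\to\R$ be convex, and let $h_1,\dots,h_J$ be affine. If $\min_jh_j\le\psi$ on $U$, then some convex combination of the $h_j$ is at most $\psi$ on $U$.
\end{lemma}
\begin{proof}
The function $\sum_j\lambda_jh_j(u)-\psi(u)$ is continuous, affine in $\lambda$ and concave in $u$, and the simplex is compact. By the minimax theorem, its $\min_\lambda\sup_u$ equals its $\sup_u\min_\lambda$. The latter is at most zero.
\end{proof}

\begin{lemma}\label{lem:tangent}
If $0<\beta\le1/4$ and $z\ge-1/(4\beta)$, then
\[
e^{-\beta(1-z)_+^2}\le e^{-\beta}(1+2\beta z).
\]
\end{lemma}
\begin{proof}
For $z\ge1$, this follows from $e^\beta\le1+2\beta$. For $z\le1$, put $y=2\beta z\ge-1/2$. Since $4\beta^2\le\beta$,
\[
\beta-\beta(1-z)^2=2\beta z-\beta z^2\le y-y^2\le\log(1+y).\qedhere
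\]
\end{proof}

\subsection{One step of the centroid method}

\begin{lemma}\label{lem:geometry}
Suppose that $S_k$ is nonempty.
\begin{enumerate}
\item[(a)] If $(t,w)\in S_k$ and $\tau\ge0$, then $(t+\tau,w+\tau x_*)\in S_k$.
\item[(b)] The domain $I$ of $F_k$ is a closed half-line. On $I$, the function $F_k$ is convex and continuous, and it has a minimizer $t_*$.
\item[(c)] If $t\in I$ and $r$ lies between $t_*$ and $t$, then $\|w_k(t)-w_k(r)\|^2\le F_k(t)-F_k(r)$. In particular, $w_k$ is continuous on $I$.
\item[(d)] For $t\in I$, we have $F_{k+1}(t)\ge F_k(t)+(1-Z(t))_+^2$, where $Z(t)=\ip{e_k}{tx_k-w_k(t)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The shift increases the left side of the $i$th constraint by $\tau\ell_i(x_*)\ge0$.

(b) The set $I$ is a projection of a polyhedron, so it is a closed interval. It is unbounded above by (a). The function $\|w\|^2+d_0t$ is convex and has compact sublevel sets on $S_k$. Its partial minimum $F_k$ is therefore convex, has compact sublevel sets, and attains its minimum. A lower semicontinuous convex function of one variable is continuous on its domain.

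(c) By convexity, $F_k\ge F_k(r)$ between $r$ and $t$. The segment from $(r,w_k(r))$ to $(t,w_k(t))$ lies in $S_k$. Parametrize it by $[0,1]$. Along it, the function minimized in (b) is a quadratic polynomial with second-order coefficient $\|w_k(t)-w_k(r)\|^2$. This polynomial is smallest at $0$, so its first-order coefficient is nonnegative. Evaluating at $1$ gives the claim.

(d) Let $(t,w)\in S_{k+1}$. Since $w_k(t)$ is the projection of the origin onto a convex set containing $w$,
\[
\|w\|^2\ge\|w_k(t)\|^2+\|w-w_k(t)\|^2.
\]
The new constraint gives $\|w-w_k(t)\|\ge\ip{e_k}{w_k(t)-w}\ge1-Z(t)$.
\end{proof}

Because $F_k(t)=\|w_k(t)\|^2+d_0t$, the integrals in Algorithm~\ref{alg:centroid} converge, and the denominator is positive. The first query is the origin, so $\Gamma\ge1$.

For a random variable $T$ whose density has a mode $t_*$, a \emph{tail at $r$} is an event of positive probability of the form $\{T\ge r\}$ with $r\ge t_*$, or $\{T\le r\}$ with $r\le t_*$.

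\begin{lemma}\label{lem:tails}
Let $T$ have a log-concave density $\varphi$ with maximum $M=\varphi(t_*)$. For every tail $B$ at $r$,
\[
\E\left[\log\frac{\varphi(r)}{\varphi(T)}\,\Big|\,B\right]\le1,\qquad \E\bigl[|T-r|\,\big|\,B\bigr]\le\frac1M.
\]
\end{lemma}
\begin{proof}
By reflection, assume $B=\{T\ge r\}$. Let $P(t)=\PP(T\ge t)$. The ratio
\[
\frac{P(t)}{\varphi(t)}=\int_0^\infty\frac{\varphi(t+\tau)}{\varphi(t)}\,d\tau
\]
is nonincreasing on the support, by log-concavity. On $B$ we therefore have $\varphi(r)/\varphi(T)\le P(r)/P(T)$. Given $B$, the variable $P(T)/P(r)$ is uniform on $[0,1]$, which proves the first bound.

The same monotonicity gives $P(t)\le\varphi(t)P(t_*)/M\le\varphi(t)/M$ for $t\ge t_*$. Hence $\E[T-r\mid B]=P(r)^{-1}\int_r^\infty P(t)\,dt\le1/M$.
\end{proof}

We also use Gr\"unbaum's inequality for log-concave distributions \citep{lv}: a real random variable $X$ with a log-concave density satisfies $\PP(X\le\E X)\ge1/e$.

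\begin{lemma}\label{lem:key}
With $\beta=10^{-4}$, every step of Algorithm~\ref{alg:centroid} with $g_k\ne0$ satisfies
\[
\int e^{-\beta F_{k+1}(t)}\,dt\le e^{-\beta}\int e^{-\beta F_k(t)}\,dt.
\]
\end{lemma}
\begin{proof}
Let $T$ have density $\varphi\propto e^{-\beta F_k}$. This density is log-concave, with maximum $M=\varphi(t_*)$. Write $w=w_k$ and $\gamma=\ip{e_k}{x_k}$. Since $x_k=\E w(T)/\E T$, we have $\E Z(T)=0$. By Lemma~\ref{lem:geometry}(d), it suffices to prove
\begin{equation}\label{eq:goal}
\E\,e^{-\beta(1-Z(T))_+^2}\le e^{-\beta}.
\end{equation}
Lemmas~\ref{lem:geometry}(c) and~\ref{lem:tails} show that, for every tail $B$ at $r$,
\begin{equation}\label{eq:wtail}
\E\bigl[\|w(T)-w(r)\|^2\,\big|\,B\bigr]\le\E\bigl[F_k(T)-F_k(r)\,\big|\,B\bigr]\le1/\beta=100^2.
\end{equation}

\emph{Case 1: $|\gamma|\ge2000M$.} Write $Z(T)=X-Y$, where
\[
X=\gamma(T-\E T),\qquad Y=\ip{e_k}{w(T)-\E w(T)}.
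\]
The variable $X$ has mean zero and a log-concave density bounded by $1/2000$. Thus $\PP(X\le-400)\ge1/e-1/5$. Applying \eqref{eq:wtail} to the tails at $t_*$ gives $\E Y^2\le\E\|w(T)-w(t_*)\|^2\le100^2$, so $\PP(|Y|>300)\le1/9$. It follows that
\[
\PP(Z(T)\le-100)\ge\frac1e-\frac15-\frac19>\frac1{20}.
\]
On this event, $\beta(1-Z(T))^2\ge1$. The left side of \eqref{eq:goal} is therefore at most $1-(1-1/e)/20<1-\beta\le e^{-\beta}$.

\emph{Case 2: $|\gamma|<2000M$.} Since $Z(t)=\gamma t-\ip{e_k}{w(t)}$, Lemma~\ref{lem:tails} and \eqref{eq:wtail} give, for every tail $B$ at $r$,
\begin{equation}\label{eq:ztail}
\E\bigl[|Z(T)-Z(r)|\,\big|\,B\bigr]\le|\gamma|/M+100\le2100.
\end{equation}
Taking $r=t_*$ and using $\E Z(T)=0$, we obtain $|Z(t_*)|\le2100$.

Define
\[
\chi(z)=1+2\beta z-e^{\beta-\beta(1-z)_+^2}.
\]
Then \eqref{eq:goal} is equivalent to $\E\chi(Z(T))\ge0$. Lemma~\ref{lem:tangent} gives $\chi(z)\ge0$ for $z\ge-2500$. We claim that, for every real $z$,
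\begin{equation}\label{eq:tent}
\chi(z)\ge2\beta\bigl(2100-|z+2300|\bigr).
\end{equation}
For $z\ge-200$, the right side is nonpositive and the left side is nonnegative. For $z<-200$, the exponential in $\chi$ is at most $e^{-\beta z^2}\le e^{-4}<0.02$, so
\[
\chi(z)\ge0.98+2\beta z\ge0.52-2\beta|z+2300|.
\]
As $2\beta\cdot2100=0.42$, the claim follows.

Let $I_0$ be the connected component of $\{t\in I:Z(t)>-2300\}$ that contains $t_*$. On $I_0$ we have $\chi(Z(t))\ge0$. Up to a null set, the event $T\notin I_0$ is a disjoint union of at most two tails. By continuity of $Z$, each such tail $B$ starts at a point $r$ with $Z(r)=-2300$. Then \eqref{eq:ztail} and \eqref{eq:tent} give $\E[\chi(Z(T))\mid B]\ge0$. Summing over these pieces proves \eqref{eq:goal}.
\end{proof}

\subsection{Non-asymptotic analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A zero subgradient identifies a minimizer, so assume that none occurs.

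\emph{The output weights exist.} Fix $u\in\R^p$ and let $\varepsilon=\min_k\ell_k(u)$. If $\varepsilon>0$, then $(1/\varepsilon,u/\varepsilon)$ lies in the last set formed by the algorithm. Hence $\Gamma\le\|u\|^2/\varepsilon^2+d_0/\varepsilon$. Solving for $\varepsilon$ gives
\[
\min_k\ell_k(u)\le\psi(u):=\frac{\|u\|}{\sqrt\Gamma}+\frac{d_0}{\Gamma}.
\]
This also holds when $\varepsilon\le0$. If the last set is empty, then $\varepsilon\le0$ for all $u$, and it holds with $\psi=0$. By Lemma~\ref{lem:minimax}, there is a probability vector $\lambda$ such that $b(\lambda)-\ip{s(\lambda)}{u}\le\psi(u)$ for all $u$. Setting $u=0$ gives $b(\lambda)\le d_0/\Gamma$. Setting $u=-\tau s(\lambda)$ and letting $\tau\to\infty$ gives $\|s(\lambda)\|\le\Gamma^{-1/2}$.

\emph{We have $\Gamma\ge m_n$.} We may assume $\Gamma<n$, so that all $n$ steps were completed. Since $F_0(t)=d_0t$, Lemma~\ref{lem:key} gives
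\begin{equation}\label{eq:upper}
\int e^{-\beta F_n(t)}\,dt\le\frac{e^{-\beta n}}{\beta d_0}.
\end{equation}
Let $t_*$ minimize $F_n$. Then $\|w_n(t_*)\|\le\sqrt n$, and Lemma~\ref{lem:geometry}(a) gives
\[
F_n(t_*+\tau)\le\Gamma+(d_0+2\sqrt nD)\tau+D^2\tau^2\qquad(\tau\ge0).
\]
For $a>0$ and $c\ge0$, Jensen's inequality under the exponential distribution of rate $a+c$ yields
\[
\int_0^\infty e^{-a\tau-c^2\tau^2/2}\,d\tau\ge\frac1{a+c}\exp\left(\frac c{a+c}-\frac{c^2}{(a+c)^2}\right)\ge\frac1{a+c}.
\]
With $a=\beta(d_0+2\sqrt nD)$ and $c=\sqrt{2\beta}D$, the left side of \eqref{eq:upper} is thus at least $e^{-\beta\Gamma}/(a+c)$. Therefore
\[
e^{\beta(n-\Gamma)}\le1+\left(2\sqrt n+\sqrt{2/\beta}\right)\frac D{d_0}\le1+\frac{150\sqrt nD}{d_0},
\]
which says that $\Gamma\ge m_n$.

\emph{Conclusion.} The returned weights satisfy $b(\lambda)+D\|s(\lambda)\|\le\varepsilon_n$, so \eqref{eq:cert} proves the first claim. For the second we use the argument of \citet[Section~3.2]{nesterov}. Some $k$ has $0\le\ell_k(x_*)\le\varepsilon_n$. The point $y=x_*+\ell_k(x_*)e_k$ satisfies $\ip{g_k}{y-x_k}=0$, and hence $f(x_k)\le f(y)$.
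\end{proof}

\section{Trimmed Variant}

\begin{lemma}\label{lem:stop}
Suppose that $\theta\le1/(16\beta^2)$ or $Je^{-1/(16\beta)}\le\beta^2$. Then the number of queries made by Algorithm~\ref{alg:trim} is at most
\[
1+\frac{\theta+\beta^{-1}\log J}{1-3\beta}.
\]
\end{lemma}
\begin{proof}
Consider one step. Let $Z_j=\ip{e_k}{t_jx_k+s(\lambda^j)}$ and $a_j=(1-Z_j)_+$, computed before the update. The choice of $x_k$ gives $\sum_j\tilde\pi_jZ_j=0$. By \eqref{eq:line}, appending the weight $a_j$ increases $V_j(t_j)$ by
\[
2a_j(1-Z_j)-a_j^2=a_j^2.
\]
Copying can only increase a score further. In particular, the scores are nonnegative and nondecreasing.

Let $W=\sum_{j:v_j<\theta}e^{-\beta v_j}$, and let $W'$ be its value after the step. We show that $W'\le(1-\beta+3\beta^2)W$.

First suppose that $Z_j\ge-1/(4\beta)$ whenever $\tilde\pi_j>0$. Lemma~\ref{lem:tangent} gives
\[
\frac{W'}W\le2\beta+\sum_j\tilde\pi_je^{-\beta a_j^2}\le2\beta+(1-2\beta)e^{-\beta}\le1-\beta+3\beta^2.
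\]

Otherwise, some $j$ with $\tilde\pi_j>0$ has $a_j^2\ge H:=1/(16\beta^2)$. Let $v_{\min}<\theta$ be the smallest score before the step. After appending, $V_j(t_j)\ge v_{\min}+H$. Since $V_j$ is affine, $V_j(t_i)\ge v_{\min}+H$ either for all $i\le j$ or for all $i\ge j$. Each of these index sets has $\pi$-mass at least $\beta$, because $j$ survived the trimming.

After copying, all scores on the relevant side are at least $v_{\min}+H$. If $\theta\le H$, that side contributes nothing to $W'$. Under the other hypothesis, it contributes at most $Je^{-\beta H}e^{-\beta v_{\min}}\le\beta^2W$. In either case $W'\le(1-\beta+\beta^2)W$.

Initially $W=J$, and $W>e^{-\beta\theta}$ as long as the loop continues. If step $k$ is executed, then $e^{-\beta\theta}<Je^{-k\beta(1-3\beta)}$, which gives the bound.
\end{proof}

\begin{lemma}\label{lem:grid}
When the loop of Algorithm~\ref{alg:trim} ends, the required weights $\lambda$ exist. If $d_0\le D\le\rho d_0$, then $f(\hat x(\lambda))-f_*\le DG/\sqrt m$.
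\end{lemma}
\begin{proof}
All scores are at least $\theta>0$, so all records are nonzero. Define the affine functions
\[
h_j(u)=\frac{b(\lambda^j)-\ip{s(\lambda^j)}{u}}{\|\lambda^j\|_1}.
\]
Let $\|u\|\le\rho d_0$ and $r=\max\{\|u\|,d_0\}$. Some grid point satisfies $\sqrt m\le t_jr<(1+\delta)\sqrt m$. If $h_j(u)>r/\sqrt m$, then $t_jh_j(u)\ge1$, and so
\[
v_j\le-2\ip{s(\lambda^j)}{t_ju}-\|s(\lambda^j)\|^2\le t_j^2\|u\|^2<\theta.
\]
This is a contradiction. Hence $\min_jh_j(u)\le\max\{\|u\|,d_0\}/\sqrt m$ on the ball of radius $\rho d_0$.

By Lemma~\ref{lem:minimax}, a convex combination of the $h_j$ obeys the same bound. Maximizing it over the spheres of radii $d_0$ and $\rho d_0$ gives the two conditions on $\lambda$. These conditions are affine in $r$, so any $\lambda$ that satisfies both also satisfies the condition at $r=D$. Now apply \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
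With $\delta=1/\sqrt m$, we have $\theta=(\sqrt m+1)^2$ and $J\le2+2\sqrt m\log\rho\le e^{2K}$.

If $K\ge\sqrt m$, then $\theta=1/(16\beta^2)$. If $K<\sqrt m$, then $y=1/\beta\ge1000K>400$. In that case $\log J\le y/32$ and $2\log y\le y/32$, so $Je^{-1/(16\beta)}\le\beta^2$. Lemma~\ref{lem:stop} therefore applies in both cases, and the number of queries is at most
\[
1+(1+12\beta)(\theta+2K/\beta)=m+\OO(\sqrt m+\beta m+K/\beta).
\]
The last term is $\OO(K\sqrt m)$ in the first case and $\OO(\sqrt{mK}+K^2)$ in the second. Lemma~\ref{lem:grid} gives the accuracy.
\end{proof}

\section{Lower Bound Construction}

By scaling, take $d_0=G=1$. Fix a method that makes at most $n-1$ calls. We may assume that it makes exactly $n-1$, at points $z_1,\dots,z_{n-1}$, and we treat its output $z_n$ as one more query. We work in dimension $2n+1$ and set
\[
\sigma=\frac1{18n^3},\qquad Q=\frac2\sigma,\qquad M=\bigl\lfloor16q\,16^{q^2/n}\bigr\rfloor+1.
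\]
Since $n\ge2$, we have $2M\log Q\le34q\,16^{q^2/n}\log(36n^3)\le300q\,16^{q^2/n}\log n$. The hypothesis of Theorem~\ref{thm:lower} therefore gives $Q^{2M}\le\rho$.

\subsection{The oracle}

Fix a unit vector $e_0$, and let $f_0(x)=\phi_0(x)=(1-n\sigma)\ip{e_0}{x}$. At step $k$, after seeing $z_k$, the oracle makes one of two moves.
\begin{itemize}
\item \emph{Pass.} Set $f_k=f_{k-1}$.
\item \emph{Add.} Choose a unit vector $e_k$ orthogonal to $z_1,\dots,z_k$ and to all earlier $e_i$. Set $f_k=\max\{f_{k-1},\phi_k\}$, where
\[
\phi_k(x)=(1-n\sigma)\ip{e_k}{x}+(n+1-k)\sigma\|x\|-\sigma\|z_k\|-2P_k.
\]
\end{itemize}
Here $P_k$ is the largest $\|z_i\|$ among the passes $i<k$, or zero if there are none. The oracle returns $f_k(z_k)$ and a subgradient of $f_k$ at $z_k$. Every $f_k$ is convex and $1$-Lipschitz.

\begin{lemma}\label{lem:consistent}
For every sequence of moves and every $1\le i\le n$, we have $f_n(z_i)=f_i(z_i)\ge-2P_{n+1}$.
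\end{lemma}
\begin{proof}
If step $k>i$ adds a piece, orthogonality gives $\phi_k(z_i)\le(n-i)\sigma\|z_i\|-2P_k$.

If step $i$ is a pass, then $P_k\ge\|z_i\|$, and so $\phi_k(z_i)\le-\|z_i\|\le\phi_0(z_i)$. If step $i$ adds a piece, then $\phi_i(z_i)=(n-i)\sigma\|z_i\|-2P_i\ge\phi_k(z_i)$. Later pieces therefore do not change the value at $z_i$. That value is at least $-\|z_i\|\ge-P_{n+1}$ in the first case, and at least $-2P_i$ in the second.
\end{proof}

In particular, a repeated query can be given its earlier answer. Fix deterministic rules for choosing the vectors $e_k$ and the subgradients. Then $z_k$ is a function of the first $k-1$ moves.

\subsection{Choosing the moves}

The candidate radii are $Q^2,Q^4,\dots,Q^{2M}$. Relative to a candidate $R$, call step $k$ \emph{low} if $\|z_k\|\le R/Q$, \emph{high} if $\|z_k\|\ge QR$, and \emph{near} otherwise. Each step is near for at most one candidate. Call a step \emph{wasted} if it is high or is a pass.

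\begin{lemma}\label{lem:game}
There are a candidate $R$ and a sequence of moves for which every pass is low and at least $q$ steps are wasted.
\end{lemma}
\begin{proof}
\emph{Case 1: $q>n/4$.} Then $M\ge2^{q+1}$, and we use bisection during the first $q$ steps. At each of these steps, discard the candidate for which the step is near, if there is one. If the step is low for at least half of the remaining candidates, pass and keep those. Otherwise add, and keep those for which it is high. A set of $a$ candidates leaves at least $(a-1)/2$, so some candidate survives all $q$ steps. Add at every later step.

\emph{Case 2: $q\le n/4$.} Let $\alpha=2q/n\le1/2$ and $h=\lceil1/\alpha\rceil$. We compare two ways of drawing the moves.

Under $\PP_0$, each step is a pass independently with probability $\alpha$. Under $\PP_R$, we take a sequence of independent coins with heads probability $\alpha$, and use the next coin at each step that is not near for $R$. We pass exactly when the step is low and its coin shows heads. Under $\PP_R$, every pass is low, and every head that is used marks a wasted step.

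Let $B_R$ be the event that an $h$th near step occurs and is preceded by fewer than $q$ high steps. This event is a disjoint union of events that each fix the moves before the $h$th near step. Such a prefix contains at most $1/\alpha+q$ steps that are not low. At those steps, $\PP_R$ adds with probability $1$ and $\PP_0$ adds with probability $1-\alpha$. At low steps, the two laws agree. Since $(1-\alpha)^{-1/\alpha}\le4$,
\[
\PP_R(B_R)\le(1-\alpha)^{-(1/\alpha+q)}\,\PP_0(B_R)\le4\cdot16^{q^2/n}\,\PP_0(B_R).
\]
On any run, at most $n/h\le2q$ candidates have $h$ or more near steps. Thus $\sum_R\PP_0(B_R)\le2q$, and some candidate satisfies
\[
\PP_R(B_R)\le8q\,16^{q^2/n}/M<1/2.
\]

Fix this $R$. The number of heads among the first $\lceil n/2\rceil$ coins is binomial with mean at least $q$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kb}. Hence there is an outcome outside $B_R$ in which these coins show at least $q$ heads.

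If this outcome has at least $q$ high steps, we are done. Otherwise, since $B_R$ fails, it has at most $h-1<n/2$ near steps. The first $\lceil n/2\rceil$ coins are then all used, and at least $q$ steps are wasted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R$ and the moves from Lemma~\ref{lem:game}. Let $\mathcal I$ consist of the index $0$ and the steps that are not wasted. Each of these steps added a piece, and $|\mathcal I|\le n-q+1=m-1$. Define
\[
u=-\frac R{\sqrt{m-1}}\sum_{i\in\mathcal I}e_i,\qquad \nu=\frac1{\sqrt{m-1}}-2n\sigma,\qquad f=\max\{f_n,-\nu R\}.
\]
Since $m\le2n$, we have $(m-1)^{-1/2}-m^{-1/2}\ge1/(2m^{3/2})>3n\sigma$. Therefore
\begin{equation}\label{eq:nu}
\nu-\sigma>1/\sqrt m.
\end{equation}

We have $\|u\|\le R$. For $i\in\mathcal I$,
\[
\phi_i(u)\le-\frac{(1-n\sigma)R}{\sqrt{m-1}}+n\sigma R\le-\nu R.
\]
Every other piece comes from a high step $k$, and $e_k$ is orthogonal to $u$. Hence $\phi_k(u)\le n\sigma R-\sigma QR\le-R\le-\nu R$. So $u$ minimizes $f$, with $f_*=-\nu R$, and $D\le R\le\rho$. Also $f(0)\ge0$ and $f$ is $1$-Lipschitz, so $D\ge\nu R\ge Q^2/\sqrt m\ge1$. Thus $f$ belongs to the class that defines $N(m,\rho)$.

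All passes are low, so Lemma~\ref{lem:consistent} gives $f_n(z_i)=f_i(z_i)\ge-2R/Q=-\sigma R>-\nu R$. Consequently $f\ge f_i$ everywhere, with equality at $z_i$. Every answer of the oracle is therefore a valid answer for $f$. By \eqref{eq:nu},
\[
f(z_n)-f_*\ge(\nu-\sigma)R>D/\sqrt m.
\]
No method with at most $n-1$ calls meets the guarantee, so $N(m,\rho)\ge n$.
\end{proof}

\section{Combining the Bounds}\label{app:price}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
\emph{Upper bounds.} Run Algorithm~\ref{alg:centroid} with $d_0/\sqrt m$ in place of $d_0$. For some $n=m+\OO(\log(m\rho))$, we have $m_n\ge m+2$ for all $D\le\rho d_0$. Since $d_0\le D$, the error is at most
\[
DG\left(\frac1{\sqrt{m+2}}+\frac1{\sqrt m\,(m+2)}\right)\le\frac{DG}{\sqrt m}.
\]
Thus $N(m,\rho)\le m+\OO(\log(m\rho))$. This suffices when $\log\rho\le\sqrt m$, since then $A=\log\rho$.

When $\log\rho\ge\sqrt m$, we have $K=\OO(L)$. The assumption $L\le m^{1/3}$ gives $L^2\le\sqrt{mL}$, so Theorem~\ref{thm:trim} yields $N(m,\rho)\le m+\OO(\sqrt{mL})$. Taking the better of the two methods proves both upper bounds.

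\emph{Lower bounds.} This part does not use $L\le m^{1/3}$. Let $c=10^{-5}$. In each case below we choose an integer $q$ and show that $N(m,\rho)\ge m+q-2$. If $q=0$, this follows from $N(m,\rho)\ge N(m,1)=m-1$. Otherwise we check the hypothesis of Theorem~\ref{thm:lower}, with $n=m+q-2$.

If $\log\rho<m$, take $q=\lfloor cA/\log m\rfloor$. Here $L\le\log m$, so $q\le c\sqrt m$. Then $q^2\le n\le m^2$, and
\[
300q\,16^{q^2/n}\log n\le9600\,q\log m\le\log\rho.
\]

If $\log\rho\ge m$, take $q=\lfloor c(\sqrt{mL}+L)\rfloor$. We have $q^2/n\le2cL$, using $n\ge m/2$ when $L\le m$ and $n\ge q$ when $L>m$. Since $m\le e^L$, we also have $q\le2cLe^{L/2}$ and $\log n\le2L$. Therefore
\[
300q\,16^{q^2/n}\log n\le1200\,c\,L^2e^{3L/4}\le e^L=\log\rho,
\]
where the second inequality uses $L^2e^{-L/4}\le9$. This gives $N(m,\rho)-m\ge c(\sqrt{mL}+L)-3$, which implies both stated lower bounds in this case.
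\end{proof}

\end{document}
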